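# Admissibility of model averaging for a single estimand

Claude

*Autonomous unpublished manuscript*

**Abstract.** One parameter is to be estimated, several models are plausible, and their estimates are combined with Akaike weights. Can another estimator have smaller mean squared error at every parameter value? We study this in the normal limit experiment of moderate misspecification, with any number of departure directions. (i) If one candidate contains all the others, the answer is no, for every estimand and in every dimension. More precisely, weights proportional to $\exp({\rm AIC}/2\tau)$ give an admissible estimator if and only if $\tau$ is an integer. The positive half follows from a general admissibility theorem whose critical growth exponent concerns only the direction of the estimand. (ii) If the candidates are rivals, one of which is true, the answer is yes for almost every estimand once the largest candidates have three or more replaceable extra parameters. This covers averaging over all regressions with at most $k$ of $q$ optional covariates, for $3\le k<q$ and any design, and the number three is sharp. Stein's phenomenon therefore occurs for a single estimand.

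**Key words:** *admissibility, Akaike weights, compromise estimators, focus parameter, local misspecification, Stein effect*

## 1. Introduction and motivating examples

Hjort (1993) looks for estimators that do well whether or not a narrow parametric model is right. With one extra parameter he reduces the search to estimation of a normal mean from one observation, where it is known which rules can be uniformly improved. In his Section 5I he suggests weighting several wider models by the data. Akaike weights have since become a standard way of doing so (Buckland, Burnham and Augustin, 1997; Hjort and Claeskens, 2003).

We ask two questions. Can such an average be uniformly improved for the one estimand of interest? And can this still be decided in one dimension?

**Example A.** Lifetimes are sampled independently for $k$ components. Each sample is fitted by the exponential, the Weibull and the gamma distribution. The standard deviation of the sum of the $k$ lifetimes is estimated by averaging over the $3^k$ combined models. Does the number of components matter for admissibility?

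**Example B.** A linear regression has some compulsory covariates and $q$ optional ones. One analyst averages over all $2^q$ submodels. Another believes that at most $k$ optional covariates are active, and uses only those submodels. Can either be beaten on his own assumptions?

**Example C.** Focused weights judge a submodel by how far its estimate lies from that of the widest model. How should this distance be scaled?

Section 3 shows that Akaike weights are admissible for every estimand when the wide model is on the list. It also determines which powers of these weights are admissible. Section 4 shows that the conclusion is reversed for rival models, although the one-dimensional conditional problems remain admissible. Section 5 gives a second such example, with unrestricted parameter space, and Section 6 returns to Examples A–C.

Brown (1971) characterised admissibility for a whole normal mean vector. His theory shows that the Akaike-weighted vector estimator of Section 3 is inadmissible from dimension three onwards, but it does not settle the case of one linear combination. For that problem Cohen (1965) treats linear estimators. Berger (1976a, b) and Brown (1979) treat coordinates of general location vectors under smooth prior densities, with conditions that depend on the dimension. The priors behind model averaging are singular and fall outside this work.

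Armstrong, Kline and Sun (2024) compute optimal compromises for a scalar estimand, and note that Stein-type shrinkage arguments do not apply in their setting. Inadmissibility for a scalar is known in other settings: certain discrete and non-normal location families (Blackwell, 1951; Berger, 1976a) and regression with a random design (Brown, 1990). Here the noise is normal and its covariance is fixed and known.

## 2. Large-sample framework for the problem

The wide model has $p$ compulsory parameters $\theta$ and $q$ extra parameters $\gamma$. Put $d=p+q$. Let the true value be $(\theta_0,\gamma_0)+h/\sqrt n$, and set $a=J_{\rm wide}^{1/2}h$, where $J_{\rm wide}$ is the information matrix. In the limit experiment, with the estimand rescaled, one observes $Z$ and estimates $\mu$, where
$$Z\sim\mathcal N_d(a,I_d),\qquad \mu=\langle b,a\rangle,\qquad |b|=1. \tag{2.1}$$
See Hjort (1993) and Hjort and Claeskens (2003). For normal linear regression with known variance, (2.1) is exact. All our theorems concern (2.1).

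The $j$th extra parameter becomes $\gamma_j(a)=\langle u_j,a\rangle$, with $u_1,\ldots,u_q$ linearly independent. The candidate model $S\subset\{1,\ldots,q\}$ becomes the subspace
$$V_S=\{a:\gamma_j(a)=0\text{ for }j\notin S\}.$$
Let $P_S$ be the orthogonal projection onto $V_S$ and let $Q_S=I_d-P_S$. Model $S$ gives the estimator $\hat\mu_S=\langle b,P_SZ\rangle$.

For a list $\mathcal F$ of candidates, constants $\lambda_S>0$ and $\tau>0$, define
$$\mu^*_\tau=\sum_{S\in\mathcal F}c_S\hat\mu_S,\qquad c_S\propto\lambda_S\exp\{-|Q_SZ|^2/2\tau\},\qquad\sum c_S=1. \tag{2.2}$$
With Hjort's sign convention for AIC, this includes the weights $\exp({\rm AIC}/2\tau)$. Akaike and Schwarz weights have $\tau=1$, and the main risk bound of Leung and Barron (2006) uses $\tau=2$.

Write $\partial_w$ for the derivative in direction $w$, and $D=\partial_b$. Then
$$\mu^*_\tau=\langle b,Z\rangle+D\log m_\tau(Z),\qquad m_\tau(z)=\Bigl(\sum_S\lambda_Se^{-|Q_Sz|^2/2\tau}\Bigr)^\tau. \tag{2.3}$$
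A possibly improper prior $\Pi$ has marginal density $m_\Pi(z)=\int\phi(z-a)\,\Pi(da)$. Its generalised Bayes estimator has the same form, $\hat\mu_\Pi=\langle b,Z\rangle+D\log m_\Pi(Z)$.

An estimator is *admissible on* $\Theta$ if no other estimator has mean squared error at most as large on $\Theta$ and smaller somewhere on $\Theta$. We use two classical results.

*Blyth (1951).* Let $\Pi_n$ be finite priors on $\Theta$, all bounded below by one non-zero measure, under which $\hat\mu$ has finite Bayes risk. Then $\hat\mu$ is admissible on $\Theta$ provided
$$\int(\hat\mu_{\Pi_n}-\hat\mu)^2\,m_{\Pi_n}\,dz\to0. \tag{2.4}$$
Indeed, the integral is the excess Bayes risk of $\hat\mu$. If $\hat\mu'$ is as good as $\hat\mu$, their midpoint gains at least $\frac14{\rm E}_a(\hat\mu'-\hat\mu)^2$ at each $a$, so (2.4) forces $\hat\mu'=\hat\mu$ almost everywhere.

*Brown (1971), in dimension one.* An admissible estimator of the mean of $\mathcal N(\mu,1)$ equals $t+m'(t)/m(t)$ almost everywhere. Here $m$ is the everywhere finite marginal of some prior, hence an entire function, and $1/m$ is non-integrable at both $-\infty$ and $+\infty$. Conversely, such an estimator is admissible if its risk is bounded.

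Below, $\xi$ is a standard normal vector, $C$ and $c$ are positive constants that may change, and $z=tb+y$ with $y\perp b$.

## 3. Solution when the wide model is on the list

In this section the $V_S$ may be any finite family of linear subspaces.

**Theorem 1.** *Suppose the list contains the wide model $\mathbb R^d$, and that $Q_Sb\ne0$ for some $S$. Then $\mu^*_\tau$ is admissible on $\mathbb R^d$ if and only if $\tau$ is an integer.*

If all $Q_Sb$ vanish, then $\mu^*_\tau=\langle b,Z\rangle$, which is admissible. So Akaike weights are admissible for every estimand.

The positive half is a case of a general result. Divide $\mathbb R^d$ into unit cubes $K$. Call $\Pi$ *thick* if there is an $R$ such that every $K$ has a ball $B_K$ of radius $1/R$, within distance $R$ of $K$, on which $\Pi$ is at least $\Pi(K)/R$ times Lebesgue measure. Atoms and mass on subspaces are allowed.

**Theorem 2.** *Let $\Pi\neq0$ be thick, and suppose that for some $\varepsilon>0$ and $\kappa<\infty$,*
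$$\Pi\{tb+y:\ |t|\le r,\ |y|\le s\}\le Cr^{2-\varepsilon}s^\kappa\qquad\text{for all }r,s\ge1. \tag{3.1}$$
*Then $\hat\mu_\Pi$ is admissible on every $\Theta$ that contains the support of $\Pi$.*

Any polynomial growth is thus permitted in the directions orthogonal to $b$. The exponent 2 is sharp, see 3C, and thickness cannot be dropped, see 5A.

***3A. Damping the marginal density.*** The usual way to verify (2.4) is to multiply the prior by a slowly decreasing function $H$. For a singular prior, the variation of $H$ orthogonal to $b$ then affects the estimate. We multiply the marginal density by $H$ instead, which changes the estimate only by $D\log H$. The product need not be a marginal density, but it is very close to one.

For large $L$, let $\Lambda\ge L$ be a fixed power of $L$ such that $L^\kappa\Lambda^{-\varepsilon}\to0$. Put
$$H(z)=\exp\{-(1+t^2/\Lambda^2+|y|^2/L^2)^{1/2}\}.$$
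Then
$$|DH|\le H/\Lambda,\qquad|\partial^\alpha H|\le C_\alpha L^{-|\alpha|}H,\qquad H(z+x)\le e^{|x|}H(z). \tag{3.2}$$

**Lemma 1.** *Fix $N$. For all large $L$, every cube $K$ and every $a\in K$, there is a function $f_a$, measurable in $a$, vanishing outside $B_K$ and bounded by $L^{-1/2}$, such that*
$$\phi(z-a)+\int\phi(z-x)f_a(x)\,dx=\phi(z-a)\Bigl\{\frac{H(z)}{H(a)}+r_a(z-a)\Bigr\}, \tag{3.3}$$
*where $\|r_a(\xi)\|_4+\|\nabla r_a(\xi)\|_4\le CL^{-N}$ uniformly in $a$.*

**Proof:** Let $p_a(\xi)$ be the Taylor polynomial of degree $N$ of $H(a+\xi)/H(a)-1$. By (3.2), the remainder and its gradient are at most $CL^{-N-1}(1+|\xi|)^{N+1}e^{|\xi|}$. In terms of Hermite polynomials,
$$p_a=\sum_{|\alpha|\le N}\nu_\alpha{\rm He}_\alpha/\alpha!,\qquad|\nu_\alpha|\le C/L.$$
Put $\nu_\alpha=0$ for $|\alpha|>N$.

For $n\ge N$, let $f_a$ be the polynomial of degree at most $n$ on $B_K$ that satisfies
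$$\int_{B_K}f_a(x)(x-a)^\alpha\,dx=\nu_\alpha\qquad\text{for }|\alpha|\le n.$$
Consider any polynomial of degree at most $n$. Its coefficients in powers of $x-a$, and its maximum on $B_K$, are at most $C_1^n$ times its $L_2(B_K)$ norm, where $C_1=C_1(d,R)>1$. To see this, expand in products of Legendre polynomials on a cube inside $B_K$, bound the $j$th Legendre polynomial by $(1+2|x|)^j$ for complex $x$, and use Cauchy's estimates. Since $f_a$ represents in $L_2(B_K)$ the functional $(x-a)^\alpha\mapsto\nu_\alpha$, we get $|f_a|\le CC_1^{2n}/L$. Take $n=\lfloor\log L/(8\log C_1)\rfloor$. Then $|f_a|\le L^{-1/2}$ for large $L$.

With $\xi=z-a$ and $w=x-a$,
$$\frac{\phi(z-x)}{\phi(z-a)}=\sum_\alpha\frac{w^\alpha{\rm He}_\alpha(\xi)}{\alpha!}=\sum_{j\ge0}\frac{|w|^j}{j!}{\rm He}_j\bigl(\langle w/|w|,\xi\rangle\bigr).$$
Integrated against $f_a$, the terms with $j\le n$ give exactly $p_a(\xi)$. Now $|w|\le C$, $\|{\rm He}_j\|_4\le3^{j/2}\sqrt{j!}$ and ${\rm He}_j'=j\,{\rm He}_{j-1}$. Hence the sum of the other terms, and its gradient, have $L_4$ norm at most $C^n/\sqrt{n!}$. This tends to zero faster than any power of $L$. ∎

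***3B. Proof of Theorem 2.*** Write $\hat\mu=\hat\mu_\Pi$. Jensen's inequality and (3.1) give
$$\exp\bigl\{\tfrac14{\rm E}(|a-z|^2\mid z)\bigr\}\le\frac{\int e^{-|a-z|^2/4}\,\Pi(da)}{\int e^{-|a-z|^2/2}\,\Pi(da)}\le Ce^{2|z|^2},$$
so $|\hat\mu(z)|\le C(1+|z|)$. Define
$$\Pi_L(dx)=H(x)\,\Pi(dx)+\Bigl\{\int H(a)f_a(x)\,\Pi(da)\Bigr\}dx.$$
The expression in braces is at most $CL^{-1/2}H(x)\sum_K\Pi(K)1_{B_K}(x)$ in absolute value. The balls have bounded overlap, so thickness gives, for large $L$,
$$\tfrac12H\Pi\le\Pi_L\le2H\Pi. \tag{3.4}$$
In particular $\Pi_L$ is a finite prior with the same support as $\Pi$.

By (3.3) its marginal density is
$$m_L(z)=H(z)m_\Pi(z)+\int\phi(z-a)H(a)r_a(z-a)\,\Pi(da).$$
Apply the operator $D+t-\hat\mu(z)$, which annihilates $m_\Pi$. This yields
$$m_L(\hat\mu_{\Pi_L}-\hat\mu)=\int\phi(z-a)H(a)\Bigl\{\frac{DH(z)}{H(a)}+Dr_a(z-a)+(\langle b,a\rangle-\hat\mu(z))\,r_a(z-a)\Bigr\}\Pi(da).$$
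By Cauchy–Schwarz and (3.4), the integral in (2.4) is at most $2\int H(a)\,{\rm E}_a\{\cdots\}^2\,\Pi(da)$. By (3.2), Lemma 1 and (3.1), this is at most
$$C\Lambda^{-2}\int H\,d\Pi+CL^{-2N}\int(1+|a|)^2H\,d\Pi\le CL^\kappa(\Lambda^{-\varepsilon}+L^{-2N}\Lambda^4).$$
The right side tends to zero if $N$ is large enough. Since $H$ increases with $L$, Blyth's criterion applies. ∎

***3C. Reduction to lines.*** In the other direction we have a simple necessary condition.

**Lemma 2.** *Let $\hat\mu$ be continuous, of at most linear growth, and admissible on $\mathbb R^d$. Then for almost every $y\perp b$ the rule $\hat\mu_y(t)=\hat\mu(tb+y)$ is admissible for the mean of $\mathcal N(\mu,1)$.*

**Proof:** The two components of $Z$ are independent, and $\langle b,Z\rangle\sim\mathcal N(\mu,1)$. Consider the pairs $(y,g)$ with $g\in L_2(\phi)$, $g\ne\hat\mu_y$, and the risk of $g$ nowhere above that of $\hat\mu_y$. They form a Borel set, since the first risk is lower semicontinuous in $g$ and the second is continuous in $y$.

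By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), the set of $y$ that occur is Lebesgue measurable and admits a measurable choice $g_y$. If this set had positive measure, using $(\hat\mu_y+g_y)/2$ on its lines would lower the risk at every $a$. ∎

The prior with density $(1+|t|)^{1+\varepsilon}$ is thick and has growth $r^{2+\varepsilon}$ in (3.1). Its estimator is inadmissible by Lemma 2 and Brown's theorem.

***3D. Proof of Theorem 1.*** Let $\tau$ be an integer. Expanding the power in (2.3) writes $m_\tau$ as a positive combination of functions $\exp(-\frac12z'Az)$, where $A$ is an average of $\tau$ of the projections $Q_S$. The eigenvalues $\alpha$ of $A$ lie in $[0,1]$. In one dimension, $e^{-\alpha x^2/2}$ is proportional to the marginal of Lebesgue measure if $\alpha=0$, and to that of $\mathcal N(0,1/\alpha-1)$ otherwise. Hence $m_\tau=m_\Pi$ for some prior $\Pi$.

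The term with $A=0$ shows that $\Pi$ dominates a multiple of Lebesgue measure. Since $m_\tau$ is bounded, so are the masses $\Pi(K)$. Thus $\Pi$ is thick and satisfies (3.1) with $\varepsilon=1$, and Theorem 2 applies.

Conversely, suppose $\mu^*_\tau$ is admissible. Let $g_1,g_2,\ldots$ be the distinct vectors among the $Q_Sb$. On the line through $y$,
$$m_\tau^{1/\tau}=F(t)=\sum_ie^{q_i(t)},\qquad q_i(t)=-\frac{A_it^2+2B_it}{2\tau}+\text{a real constant},$$
where $A_i=\langle g_i,b\rangle=|g_i|^2$ and $B_i=\langle g_i,y\rangle$. By Lemma 2 and Brown's theorem, $\tau F'/F$ is the logarithmic derivative of an entire function, for almost every $y$. Its residues are therefore integers. It suffices to show that $F$ has a simple complex zero for almost every $y$.

The $g_i$ lie on the sphere $|g-b/2|=\frac12$, so no three are collinear. For distinct $i,j,l$, the vector
$$(A_j-A_i)(g_l-g_i)-(A_l-A_i)(g_j-g_i)$$
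is thus non-zero unless $A_i=A_j=A_l$, and it is orthogonal to $b$. So for almost every $y$ the points $(A_i,B_i)$ are distinct, and no three lie on a non-vertical line. The $A_i$ are not all equal, by the assumptions. The lower convex hull therefore has an edge, of slope $\beta$ and joining points 1 and 2 say, with all other points strictly above its line.

Put $\Delta=q_2-q_1$, a real quadratic. Choose $t_n$ with $\Delta(t_n)=(2n+1)\pi{\rm i}$ and ${\rm Re}\,t_n\to+\infty$. Then ${\rm Re}(t_n^2)=-2\beta\,{\rm Re}\,t_n+O(1)$, so for $i>2$,
$${\rm Re}\,(q_i-q_1)(t_n)=-\tau^{-1}\{B_i-B_1-\beta(A_i-A_1)\}\,{\rm Re}\,t_n+O(1)\to-\infty.$$
Since $|\Delta'(t_n)|\asymp|t_n|$, the function $e^{-q_1}F$ evaluated at $t_n+\zeta/\Delta'(t_n)$ tends to $1-e^\zeta$, locally uniformly in $\zeta$. By Hurwitz's theorem $F$ has a simple zero. ∎

## 4. Solution for rival models

Now take $\tau=1$, and write $\mu^*=\mu^*_1$ and $m=m_1$. The list $\mathcal F$ is closed under taking subsets, and one of its models is assumed true, so the parameter space is
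$$\Theta=\bigcup_{S\in\mathcal F}V_S.$$
The estimator $\mu^*$ is generalised Bayes for a sum of flat priors on the $V_S$, so it already uses this assumption. We require that
$$\text{the vectors }P_Sb,\ S\in\mathcal F,\text{ are distinct and non-zero.} \tag{4.1}$$
This says that the candidates give different, non-constant estimators. It holds for almost every $b$ when $p\ge1$.

Call $j\in S$ *replaceable* if $(S\setminus\{j\})\cup\{l\}\in\mathcal F$ for some $l\notin S$. Let $e_j$ be a unit vector in $V_{\{j\}}$ orthogonal to $V_\emptyset$.

**Theorem 3.** *Assume (4.1).*

*(a) Suppose every maximal $S\in\mathcal F$ has at least three elements, all replaceable. Then some estimator has strictly smaller mean squared error than $\mu^*$ at every point of $\Theta$.*

*(b) Suppose every $S\in\mathcal F$ has at most two elements, and $e_i\perp e_j$ whenever $\{i,j\}\in\mathcal F$. Then $\mu^*$ is admissible on $\Theta$.*

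***4A. The risk identity.*** Write $[F](a)={\rm E}_a\{F(Z)/m(Z)\}$. Let $\Psi$ be smooth and bounded, with bounded gradient, and supported where $m$ is bounded below. Integration by parts, as in Stein (1981), gives
$${\rm E}_a(\mu^*-\delta\Psi/m-\mu)^2-{\rm E}_a(\mu^*-\mu)^2=-2\delta\,[D\Psi](a)+\delta^2\,{\rm E}_a(\Psi/m)^2. \tag{4.2}$$
For (a) it suffices to find a non-zero $\Psi$ with $[D\Psi](a)\ge c\,{\rm E}_a(\Psi/m)^2$ on $\Theta$.

Only the derivative along $b$ occurs in (4.2). But on $\Theta$ there are non-trivial unbiased estimators of zero. In 4B we use them to convert derivatives in other directions into derivatives along $b$. In 4C we write a positive function as a sum of such derivatives, and in 4D we assemble $\Psi$.

***4B. Converting derivatives.*** Fix a maximal $S$. For $J\subset S$, let $m_J$ and $\Theta_J$ be defined as $m$ and $\Theta$ are, but using only the models $T\in\mathcal F$ that contain $S\setminus J$. These are the models that matter near a point of $V_S$ whose extra parameters outside $J$ are large.

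**Lemma 3.** *Under the assumptions of (a), there is an open set $\mathcal G_J$ of full measure, invariant under translation by $V_{S\setminus J}$, with the following property. Let $w$ lie in the span of $b$ and the $u_i$ with $i\notin S\setminus J$. Then there is a linear differential operator $\mathcal B$, with smooth $V_{S\setminus J}$-invariant coefficients on $\mathcal G_J$, such that*
$${\rm E}_a\Bigl\{\frac{D\mathcal B\psi-\partial_w\psi}{m_J}(Z)\Bigr\}=0\qquad\text{for all }a\in\Theta_J\text{ and }\psi\in C_c^\infty(\mathcal G_J). \tag{4.3}$$
*One may take $\mathcal G_\emptyset=\mathbb R^d$.*

**Proof:** The case $w=b$ is trivial, so it suffices to treat each $w=u_i$ and intersect the resulting sets. Put $S_0=S\setminus J$.

There is a set $I$ containing $i$ and disjoint from $S_0$ which is minimal subject to $S_0\cup I\notin\mathcal F$. If $i\notin S$, take a minimal such subset of $J\cup\{i\}$. If $i\in J$, take one of $J\cup\{l\}$, where $l$ can replace $i$. In both cases the subset must contain $i$.

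Put
$$M(z)=m_J(z)e^{|z|^2/2}=\sum_{T\supset S_0}\lambda_Te^{|P_Tz|^2/2},\qquad H_a(z)=e^{\langle a,z\rangle}/M(z).$$
Then $H_a$ is proportional to $\phi(z-a)/m_J(z)$. Write $\partial_A=\prod_{j\in A}\partial_{u_j}$. No listed model containing $S_0$ contains $I$. Hence $\partial_IM=0$, and $\partial_Ie^{\langle a,z\rangle}=0$ for $a\in\Theta_J$. Leibniz's rule gives
$$\sum_{B\subsetneq I}M_B\,\partial_{I\setminus B}H_a=0,\qquad\text{where }M_B=e^{-|P_{S_0}z|^2/2}\,\partial_BM. \tag{4.4}$$
The $M_B$ are analytic and $V_{S_0}$-invariant.

They are also linearly independent on almost every line $z+tb$. Indeed,
$$\partial_BM=\sum_{T\supset S_0\cup B}p_{B,T}(z)\,e^{|P_Tz|^2/2},$$
where $p_{B,T}$ is a polynomial with non-zero leading part $\lambda_T\prod_{j\in B}\langle P_Tu_j,z\rangle$. For almost every $z$, none of these polynomials vanishes on the whole line, and the numbers $\langle P_Tb,z\rangle$ are distinct by (4.1). The exponentials are then linearly independent over the polynomials in $t$. Given a linear relation among the $\partial_BM$, take a minimal $B$ with non-zero coefficient. The exponential for $T=S_0\cup B\in\mathcal F$ occurs in that term only, a contradiction.

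So the Wronskian $\det(D^rM_B)$, with $0\le r\le2^{|I|}-2$, is a non-zero analytic function. Let $\mathcal G_J$ be the set where it does not vanish. Applying $D^r$ to (4.4) expresses $\sum_B(D^rM_B)\,\partial_{I\setminus B}H_a$ as a differential operator applied to $DH_a$. Solving these equations on $\mathcal G_J$ gives
$$\partial_{u_i}H_a=\mathcal A(DH_a),$$
with $\mathcal A$ independent of $a$. Its formal adjoint $\mathcal B$ satisfies (4.3). If $J=\emptyset$, then $I=\{i\}$ and the Wronskian is the constant $\lambda_S$. ∎

The elimination step is an instance of the algebraic solution of underdetermined systems in Gromov (1986, Section 2.3.8).

***4C. A field with positive divergence.*** Let $k=|S|\ge3$. For $v\in\mathbb R^k$ put
$$U(v)=(1+|v|^2)^{-1},\qquad{\rm gap}(v)=\min_{i\ne j}|v_i-v_j|.$$
The next lemma is where three is needed. It is a variant of the James–Stein field, made small near the hyperplanes $v_i=v_j$.

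**Lemma 4.** *There is a smooth vector field $G$ on $\mathbb R^k$ with ${\rm div}\,G\ge cU$, $|G|\le CU(1+{\rm gap})$, and $|\partial^\alpha G|\le C_\alpha U$ for $\alpha\ne0$.*

**Proof:** Let $n(v)$ be the vector of ranks of $v_1,\ldots,v_k$, and put
$$G^0=U\cdot{\rm gap}\cdot(n+2|n|\,v/|v|).$$
This field is Lipschitz, with $|\nabla G^0|\le CU$. Almost everywhere we have $\partial_n{\rm gap}=1$ and $|\partial_nU|\le2|n|U/|v|$. Also ${\rm div}(Uv)\ge(k-2)U$, and ${\rm gap}/|v|$ is constant on rays. Therefore
$${\rm div}\,G^0\ge U\{1+2|n|(k-3)\,{\rm gap}/|v|\}\ge U.$$
Convolve $G^0$ with a smooth compactly supported probability density. ∎

Put $w_0=P_Sb$. By (4.1), $\gamma_j(w_0)\ne0$ for $j\in S$. For such $j$ define
$$\sigma_j(z)=\frac{\gamma_j(P_Sz)}{\gamma_j(w_0)},\qquad\sigma_0(z)=\frac{\langle P_\emptyset b,z\rangle}{|P_\emptyset b|^2},\qquad v_j=\sigma_j-\sigma_0.$$
All the $\sigma$'s increase at unit rate along $w_0$, so $\partial_{w_0}v=0$. Note that $(\sigma_i)_{i\in J}$ and $Q_Sz$ are coordinates for $\mathbb R^d$ modulo $V_{S\setminus J}$.

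For $j\in S$ let $w_j=P_Su_j-\sigma_j(u_j)\,w_0$. Then $\partial_{w_j}\sigma_j=0$ and
$$\partial_{w_j}v_i=\langle P_Su_i,P_Su_j\rangle/\gamma_i(w_0).$$
The $P_Su_j$, $j\in S$, are linearly independent, so the vectors $\partial_{w_j}v$ form a basis of $\mathbb R^k$. Let $G_j$ be the components of $G$ in this basis, regarded as functions of $z$. Then ${\rm div}\,G=\sum_j\partial_{w_j}G_j$.

The $u_l$ with $l\notin S$ span $V_S^\perp$. Hence Lemma 3 applies to $w_0$ for every $J$, and to $w_j$ whenever $j\in J$.

Pick a point $z^*$ lying in all the sets $\mathcal G_{\{j\}}$. Take smooth probability densities $\chi_j$ concentrated near $\sigma_j(z^*)$ and $\eta$ concentrated near $Q_Sz^*$. Choose their supports so small that $\chi_j(\sigma_j)\eta(Q_Sz)$ is supported in $\mathcal G_{\{j\}}$. Let $X_j$ be the distribution function of $\chi_j$. Let $\omega$ and $\Omega$ be the averages, over $j\in S$, of the standard Cauchy density and distribution function at $\sigma_j$. Define
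$$\psi_j=\eta\,\chi_j(\sigma_j)\,G_j\quad(j\in S),\qquad\psi_0=\eta\sum_{j\in S}\{\Omega-X_j(\sigma_j)\}\,\partial_{w_j}G_j,$$
and put $W=W_S=\omega\,U(v)$. Direct differentiation gives
$$\sum_{j\in S\cup\{0\}}\partial_{w_j}\psi_j=\eta\,\omega\,{\rm div}\,G\ge c\,\eta W. \tag{4.5}$$

The weight $W$ varies slowly, in that $W(z')\le C(1+|z-z'|)^4W(z)$. With $\ell_j=\min_{i\in S\setminus\{j\}}|\sigma_i|$, we have for every $\alpha$ and every $j\in S\cup\{0\}$
$$|\partial^\alpha\psi_j|\le C_\alpha\min\{W^{1/2},\ (1+\ell_j)^2W\}. \tag{4.6}$$
For $j\in S$ this holds because, on the support, $\omega\ge c$ and ${\rm gap}\le\min(2|v|,\ \ell_j+C)$.

For $j=0$, note that $\omega\asymp(1+\ell_0)^{-2}$ and $|\partial^\alpha\psi_0|\le CU$, which gives the second bound. If the $\sigma_i$, $i\in S$, have a common sign, then each $\Omega-X_j$ and its derivatives are $O(1/(1+\ell_0))$. Otherwise $\ell_0\le2|v|$, so that $U^{1/2}\le C/(1+\ell_0)$. Either way the first bound follows.

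***4D. Proof of Theorem 3(a).*** Fix $\varepsilon>0$. Take a smooth partition of unity on $V_S$, formed by translating one compactly supported function by the points $\nu$ of a lattice. It cuts $\psi_j$ into pieces $\psi_{j\nu}$, each supported within a bounded distance of $\nu$.

We choose radii $R_0<\cdots<R_{k+1}$ in turn. Take $R_0$ so large that $|\sigma_j(\nu)|\le R_0$ whenever $j\in S$ and $\psi_{j\nu}\ne0$. Given $\nu$, one of the $k+1$ intervals $(R_l,R_{l+1}]$ contains none of the numbers $|\sigma_i(\nu)|$, $i\in S$. For such an $l$ put
$$J=\{i\in S:|\sigma_i(\nu)|\le R_l\},\qquad\rho=\min_{i\in S\setminus J}|\sigma_i(\nu)|>R_{l+1}.$$
For each non-zero piece, Lemma 3 applies to $w_j$ with this $J$, and $\ell_j(\nu)\le\rho$.

*First we move the piece into $\mathcal G_J$.* If $\ell_j(\nu)>R_l$, then $J=\{j\}$, or $J=\emptyset$ when $j=0$. The piece is then already supported in $\mathcal G_J$, and we put $\psi'=\psi_{j\nu}$.

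Otherwise put $\psi'=\zeta\psi_{j\nu}$. Here $0\le\zeta\le1$ is a smooth function of the coordinates modulo $V_{S\setminus J}$, compactly supported in $\mathcal G_J$ and depending only on $J$ and $l$. On the pieces concerned, these coordinates range over a set bounded in terms of $R_l$. We may take $\zeta=1$ on that set, except on a part of arbitrarily small measure. On the piece, $|\nabla\{\phi(z-a)/m(z)\}|\le Ce^{-|a-\nu|}$. Integration by parts and (4.6) therefore allow us to arrange
$$\bigl|[\partial_{w_j}(\psi_{j\nu}-\psi')](a)\bigr|\le\varepsilon\,W(\nu)e^{-|a-\nu|}\qquad\text{for all }a. \tag{4.7}$$

*Next we convert the derivative.* Put $\Psi_{j\nu}=\mathcal B\psi'$ and $F=D\Psi_{j\nu}-\partial_{w_j}\psi'$. By (4.6),
$$|\Psi_{j\nu}|+|\nabla\Psi_{j\nu}|\le C_lW(\nu)^{1/2},\qquad|F|\le C_l(1+\ell_j(\nu))^2W(\nu).$$
The constant $C_l$ depends on $\varepsilon$ and $R_l$, but not on $R_{l+1}$.

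If $J=S$, then $[F]=0$ on $\Theta$ by (4.3). Otherwise, every listed model not containing $S\setminus J$ is at distance at least $c\rho$ from $\nu$. This has two consequences on the piece. First, $|1/m-1/m_J|\le Ce^{-c\rho^2}$. Second, $\phi(z-a)\le Ce^{-c\rho^2}e^{-|a-\nu|}$ for $a\in\Theta\setminus\Theta_J$. Together with (4.3), they give for all $a\in\Theta$
$$|[F](a)|\le CC_l(1+\rho)^2e^{-c\rho^2}\,W(\nu)e^{-|a-\nu|}\le\varepsilon\,W(\nu)e^{-|a-\nu|}, \tag{4.8}$$
once $R_{l+1}$ is chosen large enough.

*Finally we sum.* Let $\Psi_S=\sum_{j,\nu}\Psi_{j\nu}$ and $W_S^+(a)=W_S(a)e^{-|Q_Sa|/2}$. The function $\Psi_S$ is supported within a bounded distance of $V_S$, and $\sum_\nu W(\nu)e^{-|a-\nu|}\le CW_S^+(a)$. By (4.5), (4.7) and (4.8), we have on $\Theta$
$$[D\Psi_S](a)\ge cW_S(a)1\{a\in V_S\}-C\varepsilon W_S^+(a),\qquad{\rm E}_a(\Psi_S/m)^2\le C_\varepsilon W_S^+(a), \tag{4.9}$$
where $c$ and $C$ do not depend on $\varepsilon$.

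Let $T\ne S$ be another maximal model. On $V_{S\cap T}$ some $\sigma_j$ with $j\in S$ vanishes, and likewise for $T$. So both $W_S$ and $W_T$ are there comparable with
$$\Bigl(1+|\sigma_0|+\sum_{i\in S\cap T}|\gamma_i|\Bigr)^{-2}.$$
A point $a\in V_T$ lies within distance $C|Q_Sa|$ of $V_{S\cap T}$. Slow variation now gives $W_S^+\le CW_T$ on $V_T$.

Let $\Psi$ be the sum of $\Psi_S$ over all maximal $S$, with $\varepsilon$ small. By (4.9), on every maximal $V_T$,
$$[D\Psi](a)\ge cW_T(a),\qquad{\rm E}_a(\Psi/m)^2\le CW_T(a).$$
By (4.2), for small $\delta>0$ the estimator $\mu^*-\delta\Psi/m$ is strictly better than $\mu^*$ throughout $\Theta$. ∎

***4E. Proof of Theorem 3(b).*** We use logarithmic cut-offs, as in Brown and Hwang (1982). The directions of $V_\emptyset$ orthogonal to $b$ enter neither $\mu$ nor $\mu^*$. We give them a point prior, and may thus assume $\dim V_\emptyset=1$.

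For $a\in V_S$ and $j\in S$ put $\sigma_j=\langle a,e_j\rangle/\langle b,e_j\rangle$, and keep $\sigma_0$ as before. On $V_{\{i,j\}}$ define $r\ge0$ by
$$r^2=(\sigma_i-\sigma_0)^2+(\sigma_j-\sigma_0)^2.$$
On smaller models use the same formula with the absent $\sigma$'s set to zero. By orthogonality, $r$ is well defined on $\Theta$ and is constant along $P_Sb$ when $|S|=2$. When $|S|\le1$ we have $\dim V_S\le2$ and $r\asymp|a|$ on $V_S$.

Let $\Pi$ be the sum of flat priors with marginal $m$. Take $\Pi_n=h^2\Pi$, where
$$h=\{1-\log(1+r)/\log n\}_+\,(1-|\sigma_0|/n^3)_+.$$
Write $g_S=\lambda_Se^{-|Q_Sz|^2/2}$ and $a_S=P_S(z+\xi)$. The marginal of $\Pi_n$ is $m_n=\sum_Sg_S\,{\rm E}h^2(a_S)$. Integration by parts within each model gives
$$m_n(\hat\mu_{\Pi_n}-\mu^*)=\sum_Sg_S\,{\rm E}\,\partial_{P_Sb}h^2(a_S)+\frac12\sum_{S,T}\frac{g_Sg_T}{m}(\hat\mu_S-\hat\mu_T)\,{\rm E}\{h^2(a_S)-h^2(a_T)\}.$$
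By Cauchy–Schwarz, the integral in (2.4) is at most a constant times
$$\sum_S\int_{V_S}(\partial_{P_Sb}h)^2+\sum_{S\ne T}\int\min(g_S,g_T)\,(\hat\mu_S-\hat\mu_T)^2\,{\rm E}\{h(a_S)-h(a_T)\}^2\,dz.$$

In the first sum, a term is $O(1/n)$ if $|S|=2$ and $O(1/\log n)$ otherwise.

In the second sum write $z=x+w$ with $x\in V_{S\cap T}$ and $w\perp V_{S\cap T}$, and put $s=|w|+|\xi|$. Then $\min(g_S,g_T)(\hat\mu_S-\hat\mu_T)^2\le Ce^{-c|w|^2}$. The difference $h(a_S)-h(a_T)$ vanishes unless $|x|\le C(n+s)$, and it is at most
$$C(1+s)^2\Bigl\{\frac1{(1+|x|)\log n}+\frac1{n^3}\Bigr\}$$
in absolute value. Since $x$ has at most two dimensions, the term is $O(1/\log n)$. So (2.4) holds. ∎

## 5. Discussion

***5A. A Stein effect on the whole space.*** Theorem 3 uses a restricted parameter space. The phenomenon also occurs without any restriction, which shows that thickness is needed in Theorem 2.

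**Proposition.** *Let $\Pi$ be counting measure on $\mathbb Z^d$ with $d\ge4$, and let $b$ have no zero entry. Then $\hat\mu_\Pi$ has bounded risk and is admissible on every line parallel to $b$, but it is inadmissible on $\mathbb R^d$.*

**Proof:** Here $m=m_\Pi=\prod_j\vartheta(z_j)$, where $\vartheta(x)=\sum_{n\in\mathbb Z}\phi(x-n)$ is positive and periodic. So $m$ and $D\log m$ are bounded, and the first two claims follow, using Brown's theorem.

For large $L$ put
$$\rho^2=L^2+|y|^2,\qquad\alpha=\arctan(t/\rho^2),\qquad G=\rho^{-1/2}D\alpha=\frac{\rho^{3/2}}{\rho^4+t^2}.$$
The function $G$ is analytic, with modulus at most $CG(z)$, on the complex ball of radius $c\rho$ about each real $z$. Let $G_j$ be $G$ with $z_j$ replaced by $z_j-2\pi{\rm i}$. Cauchy's estimates give $D^2G=O(\rho^{-4}G)$ after direct differentiation in $t$, the same bound for $D^2G_j$, and
$$\sum_j(G-{\rm Re}\,G_j)=2\pi^2\Delta_yG+O(\rho^{-4}G), \tag{5.1}$$
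where $\Delta_y$ is the Laplacian in $y$.

Put $F_j=G-{\rm Re}(e^{2\pi^2+2\pi{\rm i}z_j}G_j)$. Shifting the contour in $z_j$ shows that, given the other coordinates, the mean of $F_j$ is $1-\cos2\pi a_j$ times the mean of $G$. Hence $[\vartheta(z_j)F_j](a)\ge0$ for every $a$.

Both $\vartheta(x)$ and $e^{2\pi^2+2\pi{\rm i}x}\vartheta(x)$ have mean one over a period. So there are periodic functions $A_j,B_j$ of $z_j$ with
$$D^2A_j=\vartheta(z_j)-1,\qquad D^2B_j=e^{2\pi^2+2\pi{\rm i}z_j}\vartheta(z_j)-1.$$
Define
$$\Psi_j=G\,DA_j-A_jDG-{\rm Re}(G_jDB_j-B_jDG_j),\qquad\Psi_0=2\pi^2\{\Delta_y(\rho^{-1/2}\alpha)-\alpha\,\Delta_y\rho^{-1/2}\}.$$
Then
$$D\Psi_j=\vartheta(z_j)F_j-(G-{\rm Re}\,G_j)+O(\rho^{-4}G).$$
Since $d-1\ge3$, we have $-\Delta_y\rho^{-1/2}\ge\frac14\rho^{-5/2}$, and so $D\Psi_0\ge2\pi^2\Delta_yG+\frac12\pi^2\rho^{-2}G$.

By (5.1), the sum $\Psi=\sum_{j=0}^d\Psi_j$ satisfies $[D\Psi]\ge[\rho^{-2}G]$ when $L$ is large. The $y$-derivatives of $\alpha$ of order $i=1,2$ are $O(\rho^{-i}(1+t^2/\rho^4)^{-1/2})$, whence $\Psi^2\le C\rho^{-2}G$. Now apply (4.2). ∎

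The scaling $t\sim|y|^2$ used here is that of Berger (1976a, b), and lattices appear in Blackwell (1951).

***5B. One extra parameter.*** Section 6(v) of Hjort (1993) states without proof that his empirical Bayes rule $z^3/(1+z^2)$ is admissible. This is not so. The rule corresponds to $m(z)=(1+z^2)^{-1/2}$, which is not entire, so Brown's necessary condition fails. An admissible smooth alternative gives the wide model the weight $1/(1+\lambda e^{-z^2/2\tau})$, with $\tau$ an integer.

***5C. What is not proved.*** The improvements in Theorem 3 and the Proposition come with small constants that we have not evaluated, and we do not know how large the gain can be made. Theorem 3(a) claims no improvement when all the candidates are false. We also leave open the exponent $\varepsilon=0$ in (3.1), and lists with at most two extra parameters per model under correlated designs.

## 6. Examples

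**Example A.** Embed the Weibull and gamma families in the generalised gamma family. Each sample then has two extra parameters, and a candidate uses at most one of them. Maximal models have $k$ elements, all replaceable, and directions belonging to different samples are orthogonal.

The exponential fit estimates the mean consistently. Its local bias for the standard deviation is therefore proportional to the derivative of the log coefficient of variation at shape one. This derivative is $-1$ for the Weibull and $-\frac12$ for the gamma, so all $\langle b,e_j\rangle$ are non-zero and (4.1) holds. By Theorem 3, in the limit experiment the Akaike-weighted estimator is admissible for one or two components and inadmissible for three or more.

**Example B.** The first analyst cannot be beaten, whatever the estimand, the full-rank design and the number $q$. The second can be beaten for almost every estimand whenever $3\le k<q$, again for every full-rank design. For an orthogonal design and an estimand satisfying (4.1) the answer is complete: averaging over the models of size at most $k$ is admissible on their union if and only if
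$$k\le2\quad\text{or}\quad k=q.$$

**Example C.** Let $s_S^2=|Q_Sb|^2$ be the variance of $\hat\mu_{\rm wide}-\hat\mu_S$, and consider the weights
$$c_S\propto\lambda_S\exp\Bigl\{-\frac{(\hat\mu_{\rm wide}-\hat\mu_S)^2}{2\tau s_S^2}\Bigr\},$$
with exponent zero when $s_S=0$. These are the weights (2.2) for the subspaces $(Q_Sb)^\perp$, on which the respective $\hat\mu_S$ are unbiased. Projection onto $(Q_Sb)^\perp$ gives back $\hat\mu_S$, since $\langle b,Q_Sb\rangle=s_S^2$. Suppose the wide model is included and some $s_S>0$. By Theorem 1 this focused average is admissible exactly when $\tau$ is an integer, in particular when each squared distance is divided by twice its own variance.
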